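# The Exponential Cost of Paired Choices for Variable Selection with Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concavity of the utility function has been proposed as a way to select variables in discrete choice models without suffering the curse of dimensionality. We determine when this is possible. Consider logit choices among $m$ items with $d$ Gaussian features, and the task of finding every feature whose average absolute marginal effect is at least $\epsilon$, with no false positives. For paired choices, the minimax sample size in high dimensions is $e^{\Theta(1/\epsilon^2)}\log d$. For every fixed $m\ge3$ it is $\Theta(\epsilon^{-4}\log d)$, the same order as when the utilities are observed exactly. Under the uniform design on the cube, detecting a feature with a constant effect takes $\exp(\Omega(d^{1/3}))$ paired choices, although all hypotheses of the known population faithfulness theorem hold. The lower bounds for pairs rest on a concave function whose dependence on one feature cancels exactly in pairwise winning probabilities.

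## 1. Introduction

Conjoint surveys, product tests and the training of reward models collect data in the same way: a person is shown a few items and picks one. The standard description of such data is the logit model (McFadden, 1973), in which an item is picked with probability proportional to the exponential of its utility. When items have many features, a basic question is which of them enter the utility.

For general smooth functions, answering this question takes a sample size exponential in the number of relevant features (Comminges and Dalalyan, 2012). Utilities, however, are often taken to be concave (Matzkin, 1991). Qi, Xu and Lafferty (n.d.) proved that, under conditions at the boundary of the feature space, the best additive approximation to a concave utility retains every relevant feature. Their theorem concerns the population. Its predecessor for convex regression (Xu, Chen and Lafferty, 2016) includes a polynomial sample size bound, but that bound assumes that the additive approximation carries a strong signal. Neither result says how many choices are needed to find a feature with a given effect on behavior.

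We answer this question for every fixed number of alternatives. With two alternatives, concavity does not prevent an exponential cost. We find the exact order of the exponent for Gaussian features. We also show that, under the hypotheses of Qi, Xu and Lafferty, no procedure has polynomial sample complexity. With three alternatives, two sample moments per feature attain a rate that cannot be improved even by observing the utilities. This upper bound needs no sparsity, smoothness or boundary condition, and allows arbitrary known Gaussian correlations.

Earlier comparisons of pairs with larger menus are of two kinds. For estimating bounded scores of finitely many items, a fixed larger menu changes the risk by constant factors (Shah et al., 2016). For the correlated probit model, pairs do not identify the parameters and triples do (Cherapanamjeri et al., 2025). In our setting pairs identify the utility completely, and the gap is one of sample size.

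## 2. Discrete Choice Model

Each of $N$ independent consumers sees $m$ items. Their feature vectors $X_1,\dots,X_m\in\mathbb R^d$ are drawn independently from a known density $p$, as in a randomized choice experiment. The consumer picks the item maximizing $U_i=f(X_i)+\xi_i$, where the $\xi_i$ are independent with the standard Gumbel distribution function $\Gamma(y)=\exp(-e^{-y})$. Item $i$ is then chosen with probability
$$P_i=\frac{e^{f(X_i)}}{\sum_j e^{f(X_j)}}.$$
For $m=2$ this is $P_1=\sigma(f(X_1)-f(X_2))$, where $\sigma(x)=1/(1+e^{-x})$. We observe the features and the choices.

**Definition 2.1.** The design is *regular* if $p=e^{-V}$, where $V\in C^2(\mathbb R^d)$ and $\kappa^{-1}\Omega\preceq\nabla^2V\preceq\Omega$ for some $\kappa\ge1$ and some positive definite $\Omega$ with unit diagonal.

The unit diagonal only fixes units of measurement. After rescaling the features, every nondegenerate Gaussian is regular with $\kappa=1$.

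**Definition 2.2.** For $K\ge2$, let $\mathcal F_K$ be the set of finite concave functions $f$ on the support of $p$ with
$$\mathbb E\,e^{f(X)}\le K,\qquad \mathbb E\,e^{-f(X)/K}\le K.$$

This restricts only the spread of the utilities. Under $N(0,I_d)$, for example, a centered $L$-Lipschitz concave function belongs to $\mathcal F_K$ with $K=\max(2,e^{L^2/2})$.

The *influence* of feature $k$ is its average absolute marginal effect on the choice probability,
$$I_k(f)=\mathbb E\left|\frac{\partial P_1}{\partial X_{1k}}\right|=\mathbb E\big[P_1(1-P_1)\,|\partial_kf(X_1)|\big].$$
It vanishes exactly when $f$ does not depend on feature $k$. Let $N_m(\epsilon,d)$ be the least $N$ for which some procedure returns, for every $f\in\mathcal F_K$ and with probability at least $2/3$, a set $\hat S$ satisfying
$$\{k:I_k(f)\ge\epsilon\}\subseteq\hat S\subseteq\{k:I_k(f)>0\}.\tag{2.1}$$

Throughout, $c$ and $C$ are positive constants that depend at most on $K,\kappa,m$ and may change from line to line. We write $x_\pm=\max(\pm x,0)$.

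## 3. Sample Complexity of Selection

### 3.1. Choices Between Two Items

Two lemmas lead to the main result. The first gives a concave function with an argument that has no effect on winning probabilities, once a Gumbel variable is averaged out.

**Lemma 3.1.** *There are $\tau\in(0,1)$ and a concave Lipschitz function $F(t,r,g)$ on $\mathbb R^3$ with the following properties. It is nonincreasing in $r$ and $g$, it is smooth on $(-\tau,\tau)^2\times\mathbb R$, and $\partial_tF(0,0,\cdot)\not\equiv0$. For independent standard Gumbel $G,G'$ and $t,t',r,r'\in[-\tau,\tau]$, the probability*
$$\mathbb E\,\sigma\big(F(t,r,r+G)-F(t',r',r'+G')\big)\tag{3.1}$$
*does not depend on $(t,t')$.*

There is no analogue for regression means. If the mean of $F(t,0,G)$ were constant in $t$, concavity would force $F(t,0,g)$ to be constant in $t$.

Our model has no unobserved features, so $G$ must be manufactured from observed ones. The second lemma does this with a convex function. Convexity leaves a visible radial term $r$, which is why Lemma 3.1 must hold for a range of $r$ and $r'$.

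**Lemma 3.2.** *Let $Z,Z_1,\dots,Z_n$ be independent, and either standard Gaussian in $\mathbb R^s$ or uniform on $[0,1]^s$. Put*
$$r(z)=\tfrac12s^{-2/3}\big(|z|^2-\mathbb E|Z|^2\big).$$
*There is a random convex function $g$ on $\mathbb R^s$, independent of these vectors, such that $G(z)=g(z)-r(z)$ is standard Gumbel for each fixed $z$. The law of $(Z_i,G(Z_i))_{i\le n}$ is within $Cn^2e^{-cs^{1/3}}$ in total variation of the law of $(Z_i,G_i)_{i\le n}$, where the $G_i$ are standard Gumbel, independent of each other and of the $Z_i$.*

**Theorem 3.1.** (Paired Choices) *There is an absolute constant $K_0$ such that, for $p=N(0,I_d)$, $K\ge K_0$, all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-7}$,*
$$e^{c/\epsilon^2}\log d\;\le\;N_2(\epsilon,d)\;\le\;e^{C/\epsilon^2}\log d.$$
*The lower bound holds already for utilities with at most $\epsilon^{-6}+\log d+2$ relevant features. The upper bound holds for every regular design and all $K\ge2$, $\epsilon\in(0,1)$, $d\ge2$.*

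Theorem 3.1 is our main result. In the worst case the analyst must wait for items that lie about $1/\epsilon$ standard deviations out in the feature being tested.

On a bounded domain there are no such items. Call a differentiable $f$ on $[0,1]^d$ *boundary monotone* if $\partial_kf$ has one sign on each of the faces $x_k=0$ and $x_k=1$, for every $k$. The faithfulness theorem of Qi, Xu and Lafferty (their Theorem 3.1) covers all such concave functions under the uniform design.

**Theorem 3.2.** *Let $p$ be uniform on $[0,1]^d$ and let $m=2$. There are absolute constants $K_1,\epsilon_1,c>0$ such that the following holds for large $d$ and $N\le\exp(cd^{1/3})$. Over the smooth, boundary monotone members of $\mathcal F_{K_1}$, every test of $I_1(f)=0$ against $I_1(f)\ge\epsilon_1$ has worst-case error probabilities of the two types summing to at least $0.9$.*

Population faithfulness therefore has no polynomial finite-sample counterpart for pairs, for the additive method or any other.

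### 3.2. Choices Among Three or More Items

The exponential cost is caused by the pairing and not by the size of $\mathcal F_K$.

**Theorem 3.3.** *Fix $m\ge3$. In the setting of Theorem 3.1,*
$$c\,\epsilon^{-4}\log d\;\le\;N_m(\epsilon,d)\;\le\;C\,\epsilon^{-4}\log d.$$
*The lower bound holds even if $f(X_i)$ is revealed for every item. The upper bound holds for every regular design and all $K\ge2$, $\epsilon\in(0,1)$, $d\ge2$.*

The two lemmas are proved in Sections 6 and 7 of the appendix, and the three lower bounds in Section 8. The next section gives procedures attaining the upper bounds.

## 4. Selection Procedures

In this section the design is regular and $f\in\mathcal F_K$. Both propositions are proved in Section 9.

### 4.1. Two Items

Let $Y$ indicate that item 1 is chosen, and let $e_k$ be the $k$th coordinate vector. Define
$$q_k(t)=\mathbb E\,\sigma\big(f(X_1+te_k)-f(X_2)\big)=\mathbb E\left[Y\,\frac{p(X_1-te_k)}{p(X_1)}\right].\tag{4.1}$$
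If feature $k$ is irrelevant, then $q_k\equiv1/2$.

**Proposition 4.1.** *If $T>0$ and both $q_k(T)$ and $q_k(-T)$ are at least $1/4$, then $I_k(f)\le C/T$.*

Take $T=2C/\epsilon$. Since $V(x)+V(x-2te_k)-2V(x-te_k)\le t^2$, the last variable in (4.1) has second moment at most $e^{t^2}$. Estimate each $q_k(\pm T)$ by the median of $O(\log d)$ means over blocks of size $\lceil400e^{T^2}\rceil$. By the inequalities of Chebyshev and Hoeffding, all $2d$ estimates are accurate to $1/10$ with probability at least $2/3$. Select $k$ when one of its two estimates is below $3/8$. This gives (2.1) and the upper bound of Theorem 3.1.

### 4.2. Three or More Items

Let $X',X''$ be two distinct items drawn at random from those the consumer *rejected*. Write $V_k=\partial_kV$ and $V_{kk}=\partial_k^2V$, and define
$$A_k=\mathbb E\big[V_k(X')V_k(X'')\big],\qquad B_k=\mathbb E\big[V_k(X')^2-V_{kk}(X')\big].$$
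For a Gaussian design, $V_k$ is the standardized residual of feature $k$ given the others, and $V_{kk}=1$.

**Proposition 4.2.** *We have $A_k\ge0$ and $I_k(f)^2\le C\,(CA_k+B_k)$. If feature $k$ is irrelevant, then $A_k=B_k=0$.*

Integrating $e^{-V(x-\theta e_k)}\ge e^{-V(x)+\theta V_k(x)-\theta^2/2}$ gives $\mathbb Ee^{\theta V_k(X)}\le e^{\theta^2/2}$. The variables defining $A_k$ and $B_k$ are bounded in absolute value by $1+\sum_iV_k(X_i)^2$, so they are subexponential. For $N\ge\log d$, Bernstein's inequality shows that their sample means satisfy, with probability at least $2/3$,
$$\max_k\big(|\hat A_k-A_k|+|\hat B_k-B_k|\big)\le C_m\sqrt{(\log d)/N},$$
where $C_m$ depends only on $m$. Select $k$ when $|\hat A_k|+|\hat B_k|$ exceeds the right side. Proposition 4.2 gives (2.1) once $N\ge C\epsilon^{-4}\log d$, which is the upper bound of Theorem 3.3.

The rule does not use $K$ or $\epsilon$. Since Proposition 4.2 is linear in $A_k$ and $B_k$, the guarantee also holds when each consumer independently draws a utility from an arbitrary distribution on $\mathcal F_K$, with $I_k$ replaced by its population average.

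Second moments were used to find the relevant directions of a convex set by Vempala (2010). Here the variance statistic $B_k$ contains an extra negative term, which the covariance $A_k$ controls. That covariance requires two rejected items.

## 5. Discussion

Whether concavity makes variable selection feasible depends on how many alternatives are offered. Two can be exponentially costly, and three are as good as exact utility values, up to constants.

Our upper bounds assume a known design with independent items, and we have not optimized their dependence on $K$ and $m$. The hard utilities have bounded spread, but we do not control their gradients uniformly in the dimension. It would be interesting to know the cost of pairs under a fixed Lipschitz bound, and whether the exponent $1/3$ in Theorem 3.2 is optimal.

## References

- BORELL, C. (2000). Diffusion equations and geometric inequalities. *Potential Analysis* **12** 49–71.
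- CHERAPANAMJERI, Y., DASKALAKIS, C., FARINA, G. and MOHAMMADPOUR, S. (2025). Learning correlated reward models: Statistical barriers and opportunities. arXiv:2510.15839.
- COMMINGES, L. and DALALYAN, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics* **40** 2667–2696.
- COURTADE, T. A. and FATHI, M. (2018). Stability of the Bakry–Émery theorem on $\mathbb R^n$. arXiv:1807.09845.
- FÖLLMER, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
- KANNAI, Y. (1977). Concavifiability and constructions of concave utility functions. *Journal of Mathematical Economics* **4** 1–56.
- KLIVANS, A., O'DONNELL, R. and SERVEDIO, R. (2008). Learning geometric concepts via Gaussian surface area. In *Proceedings of FOCS*.
- LEHEC, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49** 885–899.
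- MATZKIN, R. L. (1991). Semiparametric estimation of monotone and concave utility functions for polychotomous choice models. *Econometrica* **59** 1315–1327.
- MCFADDEN, D. (1973). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*. Academic Press.
- PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34** 335–343.
- QI, Y., XU, M. and LAFFERTY, J. (n.d.). Learning high-dimensional concave utility functions for discrete choice models. Manuscript.
- SHAH, N. B., BALAKRISHNAN, S., BRADLEY, J., PAREKH, A., RAMCHANDRAN, K. and WAINWRIGHT, M. J. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *Journal of Machine Learning Research* **17**.
- SMITH, R. L. (1990). Max-stable processes and spatial extremes. Manuscript.
- VEMPALA, S. (2010). Learning convex concepts from Gaussian distributions with PCA. In *Proceedings of FOCS*.
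- XU, M., CHEN, M. and LAFFERTY, J. (2016). Faithful variable screening for high-dimensional convex regression. *Annals of Statistics* **44** 2624–2660.

## 6. Proof of Lemma 3.1

We construct a family of distribution functions whose winning probabilities do not depend on $t$, and realize it by a concave function. Concavity comes from a strongly curved change of scale, a classical device in utility theory (see Kannai, 1977).

**Step 1: the perturbation.** Let $Q=\Gamma^{-1}$. Then
$$Q'(v)=-\frac1{v\log v}\ge1,\qquad Q''(v)=\frac{1+\log v}{(v\log v)^2},$$
so $Q''<0$ on the closure of $J=(0.1,0.3)$. Choose $b>0$ with $2bQ'+Q''\le0$ on $J$.

Let $\zeta$ be smooth, positive on $J$ and zero elsewhere. Let $R_1\in C_c^\infty(J)$ be nonzero with integral zero. Take both symmetric about $0.2$. Put $R_2=bR_1^2-\eta\zeta^2$, with $\eta>0$ chosen so that $R_2$ has integral zero. By symmetry and the choice of $b$,
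$$\int R_1\,dR_2=0,\qquad 2Q'R_2+Q''R_1^2\le-2\eta\zeta^2.\tag{6.1}$$
Near the ends of $J$, $R_1$ vanishes and $R_2$ is not constant. So $R_1'$ and $R_2'$ are linearly independent, and there are $\chi_1,\chi_2\in C_c^\infty(J)$ with $\int R_i\,d\chi_j=\delta_{ij}$.

From now on regard $\zeta,R_i,\chi_i$ as functions of $y$ through $v=\Gamma(y)$. They vanish outside $J'=Q(J)$, and $\int R_i\,d\Gamma=0$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to 1 on $J'$. For $|w|\le w_0$, with $w_0$ small, define the distribution function
$$\Psi_w^0(y)=\Gamma\Big(\beta(y)\,Q(\Gamma(y)-w)+(1-\beta(y))(y-w)\Big).$$
It equals $\Gamma-w$ on $J'$. Therefore
$$\int R_i\,d\Psi^0_w=0\qquad(|w|\le w_0,\ i=1,2).\tag{6.2}$$

**Step 2: exact cancellation.** Let $\tilde\beta:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to 1 on $\operatorname{supp}\beta$. For a constant $M$ to be chosen, define $\psi$ by
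$$\psi''=M\tilde\beta\psi',\qquad\psi(0)=0,\quad\psi'(0)=1.$$
Then $\psi'$ lies between two positive constants. For $L>0$, consider the bilinear form
$$\langle\Phi,\tilde\Phi\rangle=\iint\sigma\big(L\psi(y')-L\psi(y)\big)\,d\Phi(y)\,d\tilde\Phi(y').$$
Let $R\in C_c^\infty$. Since $\sigma(x)+\sigma(-x)=1$ and $dR$ has total mass zero,
$$\langle R,\Phi\rangle=-\langle\Phi,R\rangle.\tag{6.3}$$
As $L\to\infty$, the integral $\int\sigma(L\psi(y')-L\psi(y))\,dR(y)$ converges boundedly to $R(y')$. Hence $\langle R,\Phi\rangle\to\int R\,d\Phi$.

Put $\tilde R_1=R_1$ and $\tilde R_2=R_2+a_0\chi_1$, where $a_0=-\langle R_1,R_2\rangle/\langle R_1,\chi_1\rangle$. By (6.1), $a_0\to0$ as $L\to\infty$. By (6.3), $\langle\tilde R_i,\tilde R_j\rangle=0$ for all $i,j$.

The matrix $(\langle\tilde R_i,\chi_j\rangle)$ tends to the identity. So for large $L$ there are unique smooth functions $a_1(w),a_2(w)$ such that
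$$\Psi_w=\Psi_w^0+a_1(w)\chi_1+a_2(w)\chi_2$$
satisfies $\langle\tilde R_i,\Psi_w\rangle=0$ for $i=1,2$. The density of $\Psi_w^0$ and its first two $w$-derivatives have a common integrable envelope. By (6.2) and dominated convergence, $a_1,a_2\to0$ in $C^2[-w_0,w_0]$ as $L\to\infty$, for each fixed $M$.

Define $\Psi_{t,w}=\Psi_w+t\tilde R_1+t^2\tilde R_2$. Bilinearity and (6.3) give
$$\langle\Psi_{t,w},\Psi_{t',w'}\rangle=\langle\Psi_w,\Psi_{w'}\rangle.\tag{6.4}$$

**Step 3: concavity.** Let $\Lambda(t,w,y)=Q(\Psi_{t,w}(y))$. Off $\operatorname{supp}\beta$ it equals $y-w$, and off $J'$ it does not depend on $t$.

Suppose that $|t|$, $|w|$, $|a_0|$ and the $C^2$ norms of $a_1,a_2$ are at most $\tau_0$. We claim that, for small $\tau_0$, the first and second derivatives of $\Lambda$ are bounded by $C$ and
$$\Lambda_y\ge\tfrac12,\qquad\Lambda_w\le-\tfrac12,\qquad\Lambda_{tt}\le-\eta\zeta^2,\qquad|\Lambda_{tw}|+|\Lambda_{ty}|\le C\zeta.\tag{6.5}$$
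Here $\tau_0$ and $C$ do not depend on $M$ or $L$, which enter $\Lambda$ only through $a_0,a_1,a_2$.

When $t$, $w$ and the corrections vanish, $\Lambda_y=1$ and $\Lambda_w=-\beta Q'(\Gamma)-(1-\beta)\le-1$. The derivative bounds and the first two inequalities follow by continuity on the compact set $\operatorname{supp}\beta$. In particular, $\Psi_{t,w}$ is a distribution function.

For the other two, note that $R_1$, $R_1'$, $R_2$ and $\chi_1$ are $O(\zeta^2)$, while $\tilde R_2'=O(\zeta)$. Writing $\Psi=\Psi_{t,w}(y)$, we have
$$\Lambda_{tt}=2Q'(\Psi)\tilde R_2+Q''(\Psi)(R_1+2t\tilde R_2)^2.$$
This differs by $O(\tau_0\zeta^2)$ from the left side of the inequality in (6.1). Also,
$$\Lambda_{tw}=Q''(\Psi)\,\partial_t\Psi\,\partial_w\Psi,\qquad\Lambda_{ty}=Q''(\Psi)\,\partial_t\Psi\,\partial_y\Psi+Q'(\Psi)(R_1'+2t\tilde R_2'),$$
and $\partial_t\Psi=O(\zeta^2)$. This proves (6.5).

Now substitute $w(r)=3r+9Mr^2$ and $y(u)=\psi^{-1}(u/L)$. For $|r|\le1/(18M)$ we have $2\le w'\le4$ and $w''\ge M(w')^2$. Moreover $y''=-M\tilde\beta(y)(y')^2$. Define
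$$\mathcal G(t,r,u)=r+\Lambda(t,w(r),y(u)).$$
Then $\partial_r\mathcal G=1+\Lambda_ww'\le0$.

Fix a direction $(\dot t,\dot r,\dot u)$ and put $\dot w=w'\dot r$, $\dot y=y'\dot u$. The second derivative of $\mathcal G$ in this direction is
$$\nabla^2\Lambda[(\dot t,\dot w,\dot y),(\dot t,\dot w,\dot y)]+\Lambda_ww''\dot r^2+\Lambda_yy''\dot u^2.$$
Off $\operatorname{supp}\beta$, the first term is zero and the other two are nonpositive. On $\operatorname{supp}\beta$, (6.5) bounds the sum by
$$-\eta\zeta^2\dot t^2+C\zeta|\dot t|\,(|\dot w|+|\dot y|)+(C-M/2)(\dot w^2+\dot y^2).$$

Choose $M$ so large that this is always nonpositive. Next choose $L$ so large that the corrections are at most $\tau_0$. Finally put $\tau=\min(\tau_0/4,1/(18M))$. Then $\mathcal G$ is concave on $[-\tau,\tau]^2\times\mathbb R$. Its gradient is bounded there, and $\partial_u\mathcal G$ is bounded below by a positive constant.

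**Step 4: the function $F$.** For $|t|,|r|\le\tau$, set $F(t,r,g)=-u$, where $u$ solves $\mathcal G(t,r,u)=g$. Since $F\ge-u$ exactly when $\mathcal G(t,r,u)\ge g$, the hypograph of $F$ is convex. So $F$ is concave. It is smooth, has bounded gradient, and is nonincreasing in $r$ and $g$. Extend it to $\mathbb R^3$ as the infimum of its tangent planes, which preserves concavity, monotonicity and the Lipschitz bound. Since $R_1\ne0$, we have $\partial_tF(0,0,\cdot)\not\equiv0$.

By construction, $F(t,r,r+G)=-L\psi(Y)$, where $\Lambda(t,w(r),Y)=G$. The distribution function of $Y$ is $\Gamma\circ\Lambda=\Psi_{t,w(r)}$. Hence (3.1) equals $\langle\Psi_{t,w(r)},\Psi_{t',w(r')}\rangle$, and (6.4) completes the proof. □

## 7. Proof of Lemma 3.2

We use the Gaussian max-stable process of Smith (1990). Random polytopes play a related role in the lower bound for learning convex sets of Klivans, O'Donnell and Servedio (2008).

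Let $\nu=s^{-2/3}$. Take a Poisson process of points $(a,\xi)\in\mathbb R^s\times\mathbb R$ with intensity $\mu=N(0,\nu I_s)(da)\,e^{-\xi}d\xi$. Define
$$g(z)=\sup_{(a,\xi)}(\xi+a^Tz)-\tfrac\nu2\mathbb E|Z|^2,\qquad\ell_z(a,\xi)=\xi+a^Tz-\tfrac\nu2|z|^2.$$
Then $G(z)=\sup\ell_z$. Since $\mu\{\ell_z>y\}=e^{-y}$, the variable $G(z)$ is standard Gumbel. The function $g$ is convex and almost surely finite at all rational points, hence finite everywhere.

By Bernstein's inequality, outside an event of probability at most $n^2e^{-cs}$ we have $|Z_i-Z_j|^2\ge s/12$ for all $i\ne j$. Fix such values $z_i$. Put $M=s^{1/3}/192$ and $E_i=\{\ell_{z_i}>-M\}$. Then $\mu(E_i)=e^M$, and for $i\ne j$,
$$\mu(E_i\cap E_j)\le\mu\{\tfrac12(\ell_{z_i}+\ell_{z_j})>-M\}=e^{M-\nu|z_i-z_j|^2/8}\le e^{-M}.$$

Let $G_i^*$ be the supremum of $\ell_{z_i}$ over the points in $E_i\setminus\bigcup_{j\ne i}E_j$. These sets are disjoint, so the $G_i^*$ are independent. We have $G_i^*=G(z_i)$ unless $E_i$ contains no point or some $E_i\cap E_j$ contains one. This has probability at most $ne^{-M}$.

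So $(G(z_i))_i$ is within $n^2e^{-M}$ of a product law, each of whose marginals is within $ne^{-M}$ of the Gumbel law. The total distance is at most $2n^2e^{-M}$. □

## 8. Proofs of the Lower Bounds

Let $p$ be standard Gaussian or uniform on the cube, and let $z$ denote the last $s$ coordinates of $x$. Let $g,\tilde g$ be independent copies of the function in Lemma 3.2. For $k\le d-s$ and $t=\theta x_k$, define
$$f_k(x)=\begin{cases}F(t,r(z),g(z)),&m=2,\\ -\max\{g(z)+t,\ \tilde g(z)-t\},&m\ge3.\end{cases}$$
These functions are concave, because $r,g,\tilde g$ are convex and $F$ is nonincreasing in its last two arguments.

In the *ideal experiment*, the values $G=g-r$ and $\tilde G=\tilde g-r$ at the sampled items are replaced by independent Gumbel variables. By Lemma 3.2, applied to each copy, this changes the law of a sample of $n$ items by at most $Cn^2e^{-cs^{1/3}}$. By Bernstein's inequality,
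$$\mathbb P(|r(Z)|>u)\le2\exp\big(-c\min(u^2s^{1/3},us^{2/3})\big).\tag{8.1}$$

**Lemma 8.1.** *There are an absolute constant $K_0$ and constants $c_*,\theta_0,s_0>0$ depending only on $m$ such that, for $0\le\theta\le\theta_0$ and $s\ge s_0$, with probability at least $0.98$ we have $f_k\in\mathcal F_{K_0}$ and $I_k(f_k)\ge c_*\theta$.*

*Proof.* The utility is a fixed Lipschitz function of $(t,r,G,\tilde G)$, nonincreasing in $G$ and $\tilde G$. Thus
$$f_k\le C(1+|t|+|r|+G_-+\tilde G_-),\qquad-f_k\le C(1+|t|+|r|+|G|+|\tilde G|).$$
For a single item, $G$ and $\tilde G$ are standard Gumbel, independent of each other and of $X$. The variable $G_-$ has all exponential moments, and $|G|$ has those of order below 1. With (8.1), this bounds the means of $e^{f_k(X)}$ and $e^{-f_k(X)/K_0}$ over $(X,g,\tilde g)$ by an absolute constant, for all large $s$ and $K_0$. By Markov's inequality, $f_k\in\mathcal F_{K_0}$ with probability at least $0.99$ when $K_0$ is large.

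For $\theta>0$, we have $I_k(f_k)/\theta=\mathbb E[\Phi\mid g,\tilde g]$, where $\Phi=P_1(1-P_1)|\partial_tf_k|$ is a bounded function of the values $(t,r,G,\tilde G)$ of $m$ items. The first two moments of this conditional mean involve $m$ and $2m$ items. They therefore differ by at most $Ce^{-cs^{1/3}}$ from $\bar\Phi$ and $\bar\Phi^2$, where $\bar\Phi$ is the mean of $\Phi$ in the ideal experiment.

As $\theta\to0$ and $s\to\infty$, $\bar\Phi$ tends to its value at $t=r=0$. This value is positive: by Lemma 3.1 if $m=2$, and because $|\partial_tf_k|=1$ almost surely if $m\ge3$. Chebyshev's inequality finishes the proof. □

*Proof of the lower bounds in Theorems 3.1 and 3.3.* Take $\theta=\epsilon/c_*$ and $s=\lceil\epsilon^{-6}+\log d\rceil$. For small $\epsilon$ we have $s\le d/2$, and Lemma 8.1 applies. Note that $\mathcal F_{K_0}\subseteq\mathcal F_K$ by Jensen's inequality. Suppose a procedure achieves (2.1) with $N$ consumers.

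If the total variation bound $C(mN)^2e^{-cs^{1/3}}$ exceeds $0.05$, then $N\ge ce^{cs^{1/3}}$. Since $2s^{1/3}\ge\epsilon^{-2}+(\log d)^{1/3}$ and $d$ is large, this gives $N\ge e^{c/\epsilon^2}\log d$, and both bounds hold.

Otherwise, draw $k$ uniformly from $\{1,\dots,d-s\}$. Among these features only $k$ can be relevant to $f_k$. So in the ideal experiment the procedure identifies $k$ with probability at least $0.98\cdot\frac23-0.05>0.6$. In that experiment the consumers are independent given $k$, with a common law $\mathbb P_k$. Let $\mathbb P_0$ be the law for $\theta=0$. Fano's inequality gives
$$N\max_k\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\ge0.6\log(d-s)-\log2\ge\tfrac12\log d.\tag{8.2}$$

Let $m=2$, and let $E$ be the event that $|t|>\tau$ or $|r|>\tau$ for one of the two items. By Lemma 3.1, the choice probabilities given the features are the same under $\mathbb P_k$ and $\mathbb P_0$ outside $E$. Since $F$ and $\log\sigma$ are Lipschitz, their log ratio is always at most $C(|t_1|+|t_2|)$. By Cauchy–Schwarz, the Gaussian tail bound and (8.1),
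$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le C\,\mathbb P(E)^{1/2}\le Ce^{-c/\epsilon^2}.$$
With (8.2), this proves the bound in Theorem 3.1.

Let $m\ge3$, and reveal the utility values, from which the choices can be simulated. The variable $\max(G+t,\tilde G-t)$ has the law of $G+\log(2\cosh t)$. Put $a=\log\cosh t\le t^2/2$. The conditional divergence for one item is $a-1+e^{-a}\le t^4/8$. Hence $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le C\epsilon^4$, and (8.2) proves the bound in Theorem 3.3. □

*Proof of Theorem 3.2.* Take $s=d-1$ and $k=1$. Use $\theta=0$ for the null hypothesis and $\theta=\theta_1:=\min(\theta_0,\tau)$ for the alternative. Now $|t|\le\tau$ always. By Lemma 3.1 and (8.1), the two ideal experiments are within $4Ne^{-cs^{1/3}}$ in total variation.

The two actual mixtures over $g$ are therefore within $CN^2e^{-cs^{1/3}}$. This is at most $0.02$ if the constant in the theorem is small and $d$ is large. By Lemma 8.1, for any test there are a null function and an alternative function in $\mathcal F_{K_0}$, the latter with $I_1\ge c_*\theta_1$, whose error probabilities sum to more than $0.93$.

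It remains to make these two functions smooth and boundary monotone. Each is concave on $\mathbb R^d$, so it has a Lipschitz constant $L_0$ on a neighborhood of the cube. Convolve it with a smooth probability kernel supported in the ball of radius $h$, and subtract
$$2L_0\,h\sum_j\big(e^{-x_j/h}+e^{-(1-x_j)/h}\big),$$
omitting $j=1$ for the null function. For small $h$ the result is smooth and concave, with $\partial_jf\ge0$ on $x_j=0$ and $\partial_jf\le0$ on $x_j=1$. The null function still does not depend on $x_1$.

As $h\to0$, the functions converge uniformly on the cube, and their gradients converge boundedly almost everywhere. So the error probabilities, moments and influences converge. The theorem follows with $K_1=2K_0$ and $\epsilon_1=c_*\theta_1/2$. □

## 9. Proofs of Propositions 4.1 and 4.2

### 9.1. Preliminaries

We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. We also use the stochastic representation of entropy (Föllmer, 1985; Lehec, 2013).

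For the arguments involving drifts, change coordinates linearly so that $I\preceq\nabla^2V\preceq\kappa I$, and write $e$ for the image of $e_k$. Then $p=e^{-W}\gamma$, where $\gamma$ is the standard Gaussian density and $0\preceq\nabla^2W\preceq(\kappa-1)I$.

Let $\mathsf B$ be a Brownian motion on $[0,1]$. A *drift* is a progressively measurable process $b$ with $\mathbb E\int_0^1|b|^2<\infty$. Set
$$Z^b=\mathsf B_1+\int_0^1b,\qquad h(b)=W(Z^b)+\int_0^1b\cdot d\mathsf B+\tfrac12\int_0^1|b|^2.$$
We need two standard facts.

**(a)** For every drift, $\mathrm{KL}(Z^b\|p)\le\mathbb Eh(b)$. Also $\mathbb E[e^{-h(b)}v(Z^b)]\le\mathbb Ev(X)$ for continuous $v\ge0$. Both follow from Girsanov's theorem by localization.

**(b)** For finite convex $\phi\ge0$ there is a drift $b$, the Föllmer drift, such that $Z^b$ has density proportional to $e^{-\phi}p$ and
$$\phi(Z^b)+h(b)=-\log\mathbb Ee^{-\phi(X)}\quad\text{almost surely.}$$
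Its value at time $u$ and position $x$ is $\nabla\log\mathbb Ee^{-(\phi+W)(x+\mathsf B_{1-u})}$. This is the gradient of a smooth concave function, so the corresponding equation has a strong solution. The identity is Itô's formula.

Given drifts $b_0,b_1$ and $a\in\mathbb R$, write
$$b_a=b_0+a(b_1-b_0),\quad Z_a=Z^{b_a},\quad\bar h(a)=\mathbb Eh(b_a),\quad\delta^2=\mathbb E\int_0^1|b_1-b_0|^2.$$
The second derivative of $h(b_a)$ in $a$ lies between $\int|b_1-b_0|^2$ and $\kappa\int|b_1-b_0|^2$. So $h(b_a)$ is convex in $a$, and with (a) we obtain
$$\bar h\ge0,\qquad\delta^2u^2\le\bar h(a+u)+\bar h(a-u)-2\bar h(a)\le\kappa\delta^2u^2.\tag{9.1}$$
Interpolating drifts underlies Borell's (2000) proof of the Prékopa–Leindler inequality. We will also extrapolate them.

Finally, for $f\in\mathcal F_K$ and any random vector $Z$, the variational formula for entropy gives
$$\mathbb Ef_-(Z)\le K\big(\mathrm{KL}(Z\|p)+\log(1+K)\big).\tag{9.2}$$

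### 9.2. Proof of Proposition 4.1

Let $t=\pm T$ and $u=K\log(8K)$. Then $\mathbb P(f(X)\le-u)\le1/8$, and so
$$\tfrac14\le q_k(t)\le\tfrac18+e^u\,\mathbb Ee^{-f_-(X+te)}.$$
Thus $H:=-\log\mathbb Ee^{-f_-(X+te)}\le C$.

Let $b_0$ and $b_1$ be the Föllmer drifts for $\phi=0$ and $\phi=f_-(\cdot+te)$. Then $Z_0\sim p$, $\bar h(0)=0$, and $\bar h(1)+\mathbb Ef_-(Z_1+te)=H$. By (9.1), $\delta^2\le4H$ and $\bar h(-1)\le4\kappa H$. By (a) and (9.2), $\mathbb Ef_-(Z_{-1})\le C$.

Since $Z_1+Z_{-1}=2Z_0$, the tangent plane of $f$ at $Z_0$ gives
$$f(Z_1+te)+f(Z_{-1})\le2f(Z_0)+t\,\partial_ef(Z_0).$$
Using $\mathbb Ef_+(X)\le K$, we get $\mathbb E(t\,\partial_ef(X))_-\le C$. Adding the bounds for $t=T$ and $t=-T$ gives $T\,\mathbb E|\partial_kf(X)|\le C$, and hence $I_k(f)\le C/T$. □

### 9.3. Proof of Proposition 4.2

We first need a dimension-free stability estimate for Prékopa's theorem. Courtade and Fathi (2018) prove related estimates in transport distance, whereas we need to control a derivative.

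**Lemma 9.1.** *Let $\phi\ge0$ be finite and convex. Suppose that $\mathbb E\phi(Z)\le M(1+\mathrm{KL}(Z\|p))$ for all $Z$, where $M\ge1$. Put $H(t)=-\log\mathbb Ee^{-\phi(X+te)}$. Then*
$$e^{H(0)}\,\mathbb E\big|\partial_ee^{-\phi}(X)\big|\le|H'(0)|+CM^2\sqrt{H''(0)}.$$

*Proof.* The function $H$ is convex by Prékopa's theorem. It is $C^2$ because the derivatives can be placed on $p$. Fix $D>H''(0)$ and a small $t>0$. Let $b_0,b_1$ be the Föllmer drifts for $\phi$ and $\phi(\cdot+te)$. By (a) with Jensen's inequality, the convexity of $\phi$, and (9.1),
$$H(t/2)\le\mathbb E\phi(Z_{1/2}+te/2)+\bar h(1/2)\le\tfrac12\big(H(0)+H(t)\big)-\delta^2/8.$$
Hence $\delta^2\le Dt^2$ for small $t$. Put $R=1/(t\sqrt D)\ge1$. Since $\bar h(0)\le H(0)\le\mathbb E\phi(X)\le M$, (9.1) gives $\bar h(R)\le2M+\kappa$.

Consider the random convex function
$$\Delta(a)=\phi(Z_a)+h(b_a)-H(0).$$
By (b), $\Delta(0)=0$, so $\Delta(1)\le\Delta(R)/R$. By (a), $\mathbb Ee^{-\Delta(a)}\le1$, so $\mathbb E\Delta(a)\ge0$ and $\mathbb E\Delta(a)_-\le1$. Also,
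$$\mathbb E\Delta(R)\le M(1+\bar h(R))+\bar h(R)\le CM^2.$$
Therefore
$$\mathbb E|\Delta(1)|\le2\,\mathbb E\Delta(1)_+\le\frac2R\,\mathbb E\Delta(R)_+\le CM^2t\sqrt D.$$

By (b) again,
$$\phi(Z_1+te)-\phi(Z_1)=H(t)-H(0)-\Delta(1),$$
and $Z_1$ has density $e^{H(t)-\phi(x+te)}p(x)$. Take absolute values and expectations, and divide by $t$. Let $t\downarrow0$ using Fatou's lemma, and then let $D\downarrow H''(0)$. □

*Proof of Proposition 4.2.* Define
$$\rho_u(x)=1-\exp(-e^{f(x)-u}),\qquad S(t,u)=\mathbb E\rho_u(X+te_k),\qquad H=-\log S.$$
Thus $\rho_u(x)$ is the probability that an item with features $x$ has $U>u$. The Gumbel survival function is decreasing and log-concave, so $H$ is jointly convex by Prékopa's theorem. It is also $C^2$.

At $t=0$ write $\alpha=H_t$, $D=H_{tt}$ and $\lambda=H_u>0$. We use $y=H(0,u)\in(0,\infty)$ as the variable of integration, with the weight
$$\omega(y)=e^{-2y}(1-e^{-y})^{m-2}.$$

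**Step 1: the two moments.** Differentiating $p$ gives $S_t=\mathbb E[\rho_uV_k]$ and $S_{tt}=\mathbb E[\rho_u(V_k^2-V_{kk})]$ at $t=0$. Both $V_k$ and $V_k^2-V_{kk}$ have mean zero. So their expectations on the event $\{U\le u\}$ are $-S_t=\alpha S$ and $-S_{tt}=(D-\alpha^2)S$. Conditioning on the utility of the chosen item gives
$$A_k=m\int\alpha^2\,\frac{e^{-y}}{1-e^{-y}}\,\omega\,dy,\qquad B_k=m\int(D-\alpha^2)\,\omega\,dy.\tag{9.3}$$
All the integrals are finite, because $S_{tt}$ is bounded and $\alpha^2S\le\mathbb EV_k^2\le1$ by Cauchy–Schwarz. In particular $A_k\ge0$. If feature $k$ is irrelevant, then $\alpha=D=0$, so $A_k=B_k=0$.

**Step 2: the hazard rate.** The Gumbel hazard rate is at most 1, so $\lambda\le1$. From $S\le Ke^{-u}$ we get $u\le y+\log K$.

At $u_0=-K\log(2K)$ we have $\mathbb P(f(X)>u_0)\ge1/2$, and so $H(0,u_0)\le2$. For $y>2$, convexity then gives
$$\lambda\ge\frac{y-2}{y+\log K-u_0}.$$
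We can therefore fix $y_0$, depending only on $K$ and $m$, such that $\lambda\ge e^{-1/8}$ and $\omega\ge e^{-2y}/2$ for $y\ge y_0$.

**Step 3: absorbing the negative term.** Joint convexity gives $(\partial_u\alpha)^2\le D\,\partial_u\lambda$. Let $y_0\le y'\le y$. By Cauchy–Schwarz over the corresponding range of $u$,
$$(\alpha(y)-\alpha(y'))^2\le\int D\lambda\,du\int\frac{\partial_u\lambda}{\lambda}\,du\le\frac18\int_{y'}^yD.$$
For $y\ge y_0+1$, averaging over $y'\in[y_0,y_0+1]$ and using (9.3) gives
$$\alpha(y)^2\le CA_k+\frac14\int_{y_0}^yD.$$
Multiply by $\omega\le e^{-2y}$ and integrate over $y\ge y_0+1$. On $(0,y_0+1]$, (9.3) bounds the integral of $\alpha^2\omega$ by $CA_k$ directly. Together these give
$$\int\alpha^2\omega\le CA_k+\frac14\int D\,\omega.$$
Since $\int D\omega=B_k/m+\int\alpha^2\omega$, it follows that
$$\int(\alpha^2+D)\,\omega\le C\,(CA_k+B_k).\tag{9.4}$$

**Step 4: the influence.** Condition on $\max_{j\ge2}U_j$, whose distribution function is $(1-S)^{m-1}$. Since $\partial_k\rho_u$ has the sign of $\partial_kf$ for every $u$,
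$$I_k(f)=(m-1)\int e^y\,\mathbb E|\partial_k\rho_u(X)|\;\omega\,dy.$$
The convex function $\phi=-\log\rho_u$ satisfies
$$0\le\phi\le1+(u-f)_+\le1+y+\log K+f_-.$$
By (9.2), Lemma 9.1 applies with $M=C(1+y)$. By Cauchy–Schwarz,
$$I_k(f)\le C\int\big(|\alpha|+(1+y)^2\sqrt D\big)\,\omega\,dy\le C\Big(\int(\alpha^2+D)\,\omega\,dy\Big)^{1/2}.$$
Combining this with (9.4) completes the proof. □
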